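# Don't Count on $d/n$: Sharp Calibration Rates for Logistic Regression Beyond Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-specified logistic regression with $d$ features and $n$ samples has estimation error of order $\sqrt{d/n}$. For Gaussian inputs, Bai, Mei, Wang and Xiong (2021) showed that its limiting calibration error is much smaller, of order $d/n$. We determine how far this rate extends and whether other training methods can improve it.

If the one-dimensional marginals of the input have tails of order $t^{-q}$, we prove that the worst-case smooth calibration error is of order $n^{-1/2}$ plus
$$(d/n)^{(q-1)/2}\ \ (2<q<3),\qquad (d/n)\log(n/d)\ \ (q=3),\qquad d/n\ \ (q>3).$$
Thus *the $d/n$ rate has a threshold at three moments*. In our example below the threshold, the leading calibration curve can be prescribed subject to one linear constraint, and neither Platt scaling nor ridge regularization repairs it. We also prove that *no informative predictor of logistic form beats $d/n+n^{-1/2}$*, even for Gaussian inputs. A convex correction of logistic regression attains this rate for every $q>2$. Logistic regression is therefore rate-optimal for calibration among such predictors exactly when $q>3$.

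## 1 Introduction

A classifier is calibrated if, among the inputs to which it assigns probability $p$, a fraction $p$ have label one. Even a correctly specified model is miscalibrated when its parameters are estimated, and logistic regression is the basic case in which to ask by how much.

Two rates are known. Liu et al. (2019) bound calibration error by the square root of the excess risk, which gives $O(\sqrt{d/n})$. Bai et al. (2021) obtain $\Theta(d/n)$ for Gaussian inputs in the proportional limit. They anticipate a finite-sample version with an extra term such as $n^{-1/2}$, and their experiments suggest that their conclusions may not need strong assumptions on the input. This leaves two questions. Which inputs give the faster rate? And can a better-trained logistic model do better still?

In this paper we answer both questions with matching upper and lower bounds. Our contributions are the following.

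- We find the worst-case smooth calibration error of logistic regression, up to constants, for every tail index $q>2$ and all $n\ge Cd$ (Section 3). The upper bound needs no Gaussianity, symmetry, density or independence of coordinates. Every exponent of $d/n$ in $(1/2,1]$ occurs.
- We construct explicit inputs on which the error is much larger than $d/n$. The true logit is still standard Gaussian, and only irrelevant features are changed. The shape of the miscalibration is almost arbitrary, and it survives oracle tuning of Platt scaling or of a ridge penalty.
- We show that $d/n+n^{-1/2}$ is the optimal rate for informative predictors of logistic form, and give an estimator attaining it for all $q>2$ (Section 4).
- All our lower bounds also hold for the unbinned calibration error used by Bai et al. We show that smoothing is necessary for the upper bounds: the minimax unbinned error is of order $\sqrt{d/n}$, however large $q$ is.

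### 1.1 Related work

**Algorithms for calibration.** Platt scaling (Platt, 1999) and temperature scaling (Guo et al., 2017) apply an affine map to the logit, so our lower bounds cover them. For Gaussian inputs, Li and Sur (2025) construct an asymptotically calibrated predictor that is not of logistic form. They show that Platt scaling recovers it for the probit link, and treat the logistic link by approximation. Theorem 4 shows that an error of order $d/n$ remains for the logistic link. Our corrected estimator borrows the idea of enforcing residual equations from targeted learning (van der Laan and Rubin, 2006) and multicalibration (Hébert-Johnson et al., 2018).

**Theory of calibration.** The closest works are Bai et al. (2021) and Liu et al. (2019). The latter also prove an $\Omega(n^{-1/2})$ lower bound for group calibration, with no dependence on dimension. Clarté et al. (2022, 2023) extend the Gaussian limit formulas to regularized, Bayesian and rescaled predictors. Błasiok et al. (2023b) and Fujisawa and Futami (2025) bound smooth calibration error through square roots of loss gaps or regularization terms. We know of no earlier lower bound showing that this error can exceed the order $d/n+n^{-1/2}$ for well-specified logistic regression.

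**High-dimensional logistic regression.** Sur and Candès (2019) derive the Gaussian proportional limit. Park and Lee (2026) treat certain sub-Gaussian designs, and Yaakoubi et al. (2026) study the failure of Gaussian universality heuristically. Chardon et al. (2024) give finite-sample excess risk bounds. Third moments already appear in the fixed-dimension bias formula of Cordeiro and McCullagh (1991), but our example is driven by points of non-vanishing leverage, which that expansion does not cover. Our proofs use the small-ball method (Koltchinskii and Mendelson, 2015) and a second-moment argument from algorithmic stability (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018).

## 2 Preliminaries

We observe i.i.d. copies $(x_i,y_i)_{i\le n}$ of $(X,Y)\in\mathbb R^d\times\{0,1\}$. Write $\kappa=d/n$ and $\sigma(t)=1/(1+e^{-t})$.

### 2.1 Calibration

Let $\Phi$ be the set of 1-Lipschitz functions $\varphi:[0,1]\to[-1,1]$. For a predictor $f$, define
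$$\mathrm{Cal}_\varphi(f)=\mathbb E[\varphi(f(X))(f(X)-Y)],\qquad \mathrm{smCE}(f)=\sup_{\varphi\in\Phi}\mathrm{Cal}_\varphi(f).$$
This is the *smooth calibration error* of Kakade and Foster (2008); see also Błasiok et al. (2023a). Dropping the Lipschitz condition gives the unbinned error
$$\mathrm{CE}(f)=\mathbb E\big|f(X)-\mathbb E[Y\mid f(X)]\big|\ \ge\ \mathrm{smCE}(f).$$
For a trained predictor, both are computed on a fresh example with the training sample held fixed.

### 2.2 Model and data distribution

**Assumption A** (Tail index $q>2$, constant $L$). We have $\mathbb P(Y=1\mid X)=\sigma(w_\star^\top X)$ with $\|w_\star\|\le L$. For all unit vectors $v$ and all $t>0$,
$$\mathbb E(v^\top X)^2\ge 1/L,\qquad \mathbb P(|v^\top X|>t)\le (L/t)^q.$$

Let $\mathcal P_d(q,L)$ be the class of these distributions. The input need not be centered, so one coordinate may be an intercept.

**Logistic regression.** The predictor is $\hat f(x)=\sigma(\hat w^\top x)$, where $\hat w$ minimizes
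$$\hat R(w)=\frac1n\sum_{i=1}^n\ell_i(w),\qquad \ell_i(w)=\log(1+e^{w^\top x_i})-y_iw^\top x_i.$$
We set $\hat w=0$ if there is no unique minimizer. The predictor is invariant under invertible linear changes of the features, so Assumption A need only hold after whitening.

Constants $c,C>0$ may change from line to line and depend only on $(q,L)$ unless stated otherwise.

## 3 The $d/n$ rate needs three moments

For $0<\kappa\le1$, put
$$r_q(\kappa)=\begin{cases}\kappa^{(q-1)/2},&2<q<3,\\ \kappa\log(e/\kappa),&q=3,\\ \kappa,&q>3.\end{cases}$$

**Theorem 1** (Sharp calibration rate of logistic regression). *Let $q>2$ and $L\ge L_0(q)$. For all $d\ge3$ and $n\ge Cd$,*
$$c\big(r_q(\kappa)+n^{-1/2}\big)\ \le\ \sup_{P\in\mathcal P_d(q,L)}\mathbb E\,\mathrm{smCE}(\hat f)\ \le\ C\big(r_q(\kappa)+n^{-1/2}\big).$$

**Comparison with the known rates.** For $q>3$, this gives the finite-sample bound anticipated by Bai et al., in the smooth metric and for the whole class. For $q\le3$ that bound is false. As $q\downarrow2$, the exponent approaches the $1/2$ of Liu et al. The estimation error is $O_P(\sqrt\kappa)$ throughout (Lemma B.1), so it gives no sign of the transition.

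**The example.** Take independent $Z,G_0\sim N(0,1)$, $G\sim N(0,I_{d-2})$, and a Pareto variable $T$ with $\mathbb P(T>t)=t^{-q}$ for $t\ge1$. Fix $b\ge3$ and a measurable $m:\mathbb R\to[-1,1]$ with
$$\mathbb E[Z\sigma'(Z)m(Z)]=0.\tag{1}$$
Let $\chi=\mathbf 1\{b\le Z\le b+1\}$, and set
$$S=1+\chi(T-1),\qquad U=G_0+m(Z)+\chi(T-\mathbb ET),\qquad X=(Z,\,U,\,SG).\tag{2}$$
Given all these variables, $Y$ is Bernoulli with mean $\sigma(Z)$. Thus $w_\star=e_1$.

This distribution has a density and does not depend on $n$. If $m$ vanishes outside $[b,b+1]$, then $X$ equals a standard Gaussian vector except on the rare event $\chi=1$.

**Theorem 2** (Large miscalibration of prescribed shape). *Let $2<q\le3$ and fix $b\ge b_0(q)$. The distribution (2) lies in $\mathcal P_d(q,L_0(q))$. Write $r=r_q(\kappa)$, and let $n,d$ vary so that $\kappa\to0$ and $\sqrt n\,r\to\infty$. Then the fitted coefficient $\hat\theta$ of the irrelevant feature $U$ satisfies $\mathbb P(\hat\theta\ge c_{q,b}\,r)\to1$ for some $c_{q,b}>0$, and*
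$$\sup_{\varphi\in\Phi}\Big|\mathrm{Cal}_\varphi(\hat f)-\hat\theta\,\mathbb E\big[\varphi(\sigma(Z))\sigma'(Z)m(Z)\big]\Big|=o_P(r).\tag{3}$$
*If $m$ is not almost everywhere zero, then $\mathrm{CE}(\hat f)\ge\mathrm{smCE}(\hat f)\ge c_{q,b,m}\,r$ with probability tending to one, where $c_{q,b,m}>0$.*

**Interpretation.** Equation (3) says that, against Lipschitz tests, the calibration error at level $p$ is $\hat\theta\,p(1-p)\,m(\sigma^{-1}(p))$ to leading order. For Gaussian inputs, Bai et al. derive its sign from the curvature of $\sigma$. Here both sign and shape are set by $m$, subject only to (1). For $q<3$, the theorem applies as soon as $n^{(q-2)/(q-1)}\ll d\ll n$, which includes dimensions far below $\sqrt n$.

**Corollary 3** (The usual remedies fail). *In the setting of Theorem 2, suppose $m$ is not almost everywhere constant. Let $\tilde f(x)=\sigma(\tilde w^\top x+\beta)$ be obtained in either of these ways:*

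- *Platt scaling: $\tilde w=a\hat w$, with any $a,\beta\in\mathbb R$.*
- *Ridge regularization: $\beta=0$ and $\tilde w$ minimizes $\hat R(w)+\lambda\|w\|^2/2$, with any $\lambda\ge0$.*

*The tuning parameters may depend on both the sample and the true distribution. If $(\tilde w-w_\star,\beta)\to0$ in probability, then $\mathrm{smCE}(\tilde f)\ge c_{q,b,m}\,r$ with probability tending to one.*

### 3.1 Proof sketch of Theorems 1 and 2

**Reduction to fixed directions.** Up to $O(\kappa)$, calibration error depends on $\hat w-w_\star$ only through a one-parameter family of deterministic linear functionals. We control each one through the score equation and a leave-one-out argument.

**Where the rate comes from.** A point of scale $T$ has a leave-one-out logit error of size $\sqrt\kappa\,T$. Through the curvature of $\sigma$, this shifts its mean residual by up to $\min(1,\kappa T^2)$. The direct effect on calibration is only $O(\kappa)$. However, the score equation for $U$ weights this residual by another factor of $T$, and
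$$\mathbb E[T\min(1,\kappa T^2)]\asymp r_q(\kappa).$$
The coefficient of $U$ moves by this amount to compensate, which miscalibrates the ordinary points.

**Ruling out cancellation.** A large point also pulls the fit toward its own label, and this effect has the same order in $\kappa$. We bound its residual from one side by an explicit function. When the true logit is at least $b$, the possible cancellation is a fraction $O(be^{-b/2})$ of the curvature term.

The full proofs are in Appendices B and C.

## 4 No logistic predictor beats $d/n$

We next allow any learner whose output has the form $\sigma(w^\top x+\beta)$. This covers every choice of training loss, penalty, stopping rule and affine recalibration. The constant $1/2$ is calibrated for Gaussian inputs, so some requirement of usefulness is needed. Call a predictor *$\eta$-informative* if its population log-loss is at most $\log2-\eta$.

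**Theorem 4** (Lower bound for all logistic predictors). *Let $X\sim N(0,I_d)$, $n\ge d\ge2$ and $\eta>0$. For every learner of the above form there is a $w_\star$ with $1\le\|w_\star\|\le2$ such that, with probability at least $3/8$, the output $f$ either is not $\eta$-informative or satisfies*
$$\mathrm{smCE}(f)\ge c_\eta(\kappa+n^{-1/2}),$$
*where $c_\eta>0$ depends only on $\eta$.*

**A matching estimator.** Fit logistic regression on half of the sample, obtaining $\tilde w$ and $\tilde f$. Let $P'$ denote the average over the other half. Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at $0$, and define
$$D(v)=\int\Big|P'\Big[\mathbf 1\{\tilde f(x)>s\}\big(\tilde f(x)+\sigma'(\tilde w^\top x)\,v^\top x-y\big)\Big]\Big|\,\nu(ds).$$
Choose
$$\hat v\in\arg\min_v\ D(v)+\Gamma\,P'(v^\top x)^2,\qquad \Gamma=1+\sqrt n/d,\tag{4}$$
and output $f^\sharp(x)=\sigma(x^\top w^\sharp)$ with $w^\sharp=\tilde w+\hat v$. The integral is a finite sum, so (4) is a convex quadratic program. It uses neither $q$ nor $L$.

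**Theorem 5** (The optimal rate is attainable for every tail index). *For $q>2$, $P\in\mathcal P_d(q,L)$ and $n\ge Cd$,*
$$\mathbb E\,\mathrm{smCE}(f^\sharp)\le C(\kappa+n^{-1/2}),\qquad \mathbb E\min(1,\|w^\sharp-w_\star\|^2)\le C\kappa.$$

The slow rates in Theorem 1 are therefore caused by maximum likelihood. The logistic model itself permits the fast rate.

**Why the upper bounds use smoothing.** Lemma B.1 gives $\mathbb E\,\mathrm{CE}(\hat f)\le C\sqrt\kappa$, since CE is at most the $L^1$ error of the predicted probabilities. No choice of $q$ improves this.

**Proposition 6** (Unbinned error). *For $q>2$ and $n\ge d\ge2$, there is an input distribution satisfying Assumption A with $L=L_0(q)$ that has the following property. For every learner outputting $f=\sigma(w^\top x+\beta)$ with $w\ne0$, some $w_\star$ with $1\le\|w_\star\|\le2$ gives $\mathbb P(\mathrm{CE}(f)\ge c\sqrt\kappa)\ge1/2$.*

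## 5 Conclusion

The rate $d/n+n^{-1/2}$ is the best possible smooth calibration rate for an informative logistic predictor. Logistic regression attains it uniformly exactly when the tail index exceeds three, and a convex correction attains it whenever the index exceeds two.

These are statements about rates. The constants in our example are small, and we have not tracked the dependence on signal strength. That dependence and the multi-class case remain open.

## A Technical tools

Write $z=w_\star^\top X$, $f_\star=\sigma(z)$ and $r=r_q(\kappa)$. Let $\mathbb E_0$ denote expectation over a fresh example only. A variable $A$ *has $q$-tails* if $\mathbb P(|A|>t)\le(C/t)^q$ for all $t>0$. Since $|\sigma'|,|\sigma''|\le1/4$,
$$|\sigma(t+\delta)-\sigma(t)-\sigma'(t)\delta|\le\min(\delta^2/8,|\delta|).\tag{5}$$

### A.1 Tail integrals

For the Pareto variable $T$, define
$$\omega(s)=\mathbb E[T\min(1,sT^2)],\qquad \Omega(s)=\mathbb E[T\min(sT^2,\sqrt s\,T)].$$
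Both functions are increasing and concave, and vanish at zero.

**Lemma A.1.**

*(a) For $s,\lambda\in(0,1]$, we have $c\,r_q(s)\le\omega(s)\le\Omega(s)\le C\,r_q(s)$ and $r_q(\lambda s)\le2\sqrt\lambda\,r_q(s)$.*

*(b) If $A$ and $B$ have $q$-tails, then $\mathbb E[|A|\min(sB^2,\sqrt s|B|)]\le C\Omega(s)$. If $A$ is also sub-Gaussian with constant $C$, this expectation is at most $Cs$.*

*(c) Under Assumption A, $\|X\|/\sqrt d$ has $q$-tails.*

*Proof.* (a) Splitting at $T=s^{-1/2}$ gives
$$\Omega(s)=qs\int_1^{s^{-1/2}}t^{2-q}\,dt+\frac q{q-2}\,s^{(q-1)/2}.$$
The same formula with $q/(q-1)$ in the last term gives $\omega(s)$. This proves the first claim. The second follows from the definition of $r_q$, using $\sqrt\lambda\log(e/\lambda)\le2$ when $q=3$.

(b) The variable $\max(|A|,|B|)$ is stochastically dominated by $CT$, which gives the first bound. For the second, $B^2$ has a bounded moment of order $(q+2)/4>1$. Hölder's inequality then gives $\mathbb E[|A|B^2]\le C$.

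(c) If $\|X\|^2>dt^2$, then $d^{-1}\sum_jX_j^2\mathbf 1\{X_j^2>t^2/2\}>t^2/2$. This average has mean at most $Ct^{2-q}$. Apply Markov's inequality. ∎

### A.2 Linearizing the calibration error

**Lemma A.2.**

*(a) If $f=\sigma(z+\delta)$ for a function $\delta$ of $X$, then for all $\varphi\in\Phi$,*
$$\big|\mathrm{Cal}_\varphi(f)-\mathbb E_0[\varphi(f_\star)\sigma'(z)\delta]\big|\le\mathbb E_0\delta^2.$$

*(b) If $g$ takes values in $(0,1)$ and $W$ is integrable, then for all $\varphi\in\Phi$,*
$$|\mathbb E_0[\varphi(g)W]|\le\int|\mathbb E_0[\mathbf 1\{g>s\}W]|\,\nu(ds).$$

*Proof.* (a) We have $\mathrm{Cal}_\varphi(f)=\mathbb E_0[\varphi(f)(f-f_\star)]$. Replacing $\varphi(f)$ by $\varphi(f_\star)$ costs at most $\mathbb E_0(f-f_\star)^2\le\mathbb E_0\delta^2/16$. Now apply (5).

(b) Write $\varphi(g)=\varphi(0)+\int_0^1\varphi'(s)\mathbf 1\{g>s\}\,ds$. ∎

## B Leave-one-out analysis of logistic regression

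Throughout this appendix, Assumption A holds and $n\ge Cd$. Let $\mathbb B$ be the closed unit ball around $w_\star$. For an index set $J$ with $|J|\le2$, let $w^J$ be the minimum-norm minimizer over $\mathbb B$ of $F_J=\sum_{i\notin J}\ell_i$. Put
$$\bar w=w^\emptyset,\qquad \Delta=\bar w-w_\star,\qquad \rho_i=y_i-\sigma(\bar w^\top x_i),$$
$$\zeta=-\nabla\hat R(w_\star),\qquad H=\mathbb E[\sigma'(z)XX^\top].$$

### B.1 Curvature and stability

**Lemma B.1.** *There are $\mu=\mu(q,L)>0$ and an event $\mathcal E$ of probability at least $1-e^{-cn}$ with the following properties.*

*(a) $H\succeq\mu I$. On $\mathcal E$, $\nabla^2F_J\succeq\mu nI$ throughout $\mathbb B$ for all $|J|\le2$.*

*(b) $\mathbb E\|\Delta\|^2\le C\kappa$. The event $\mathcal G=\mathcal E\cap\{\|\Delta\|<1\}$ has probability at least $1-C\kappa$. On it, $\hat w=\bar w$ and $\sum_i\rho_ix_i=0$.*

*(c) For $i\ne j$, both $\mathbb E\|\bar w-w^i\|^2$ and $\mathbb E\|w^i-w^{ij}\|^2$ are at most $Cd/n^2$.*

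*(d) Let $\Lambda(x)=\|x\|^2/(\mu n)$. On $\mathcal E$, the number $x_i^\top(\bar w-w^i)$ lies between $0$ and $\Lambda(x_i)\rho_i$.*

*Proof.* (a) Unit marginals have second moment at least $1/L$ and a bounded moment of order $(q+2)/2>2$. By the Paley–Zygmund and Markov inequalities, there are $c_1,C_1,p_0>0$ such that every set
$$\{x:|v^\top x|\ge c_1,\ |w^\top x|\le C_1\},\qquad \|v\|=1,\ w\in\mathbb B,$$
has probability at least $p_0$.

These sets are a fixed Boolean combination of four half-spaces, so their VC dimension is $O(d)$. The VC inequality (Vershynin, 2018, §8.3) and bounded differences show that, with probability at least $1-e^{-2nt^2}$, all their empirical frequencies are within $C\sqrt\kappa+t$ of their probabilities. Take $t=p_0/4$. For $n\ge Cd$, each set then contains at least $p_0n/4$ sample points even after two are deleted. So $\mu=p_0c_1^2\sigma'(C_1)/4$ works for both claims.

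(b) On $\mathcal E$, strong convexity and first-order optimality give $\mu\|\Delta\|^2\le\zeta^\top\Delta$. Also $\mathbb E\|\zeta\|^2\le C\kappa$, because $\zeta$ is an average of centered i.i.d. vectors. Off $\mathcal E$, use $\|\Delta\|\le1$. Markov's inequality now bounds $\mathbb P(\mathcal G^c)$. On $\mathcal G$, the point $\bar w$ is a strict interior local minimizer of a convex function, so it is the unique global minimizer.

(c), (d) Let $J'=J\cup\{j\}$ with $j\notin J$, and let $h=w^J-w^{J'}$. First-order optimality gives $\nabla F_J(w^J)^\top h\le0\le\nabla F_{J'}(w^{J'})^\top h$. Since $F_J=F_{J'}+\ell_j$, on $\mathcal E$ we get
$$\mu n\|h\|^2\le\big(\nabla F_{J'}(w^J)-\nabla F_{J'}(w^{J'})\big)^\top h\le\big(y_j-\sigma(x_j^\top w^J)\big)\,x_j^\top h.$$
Thus $\|h\|\le\|x_j\|/(\mu n)$ on $\mathcal E$, while $\|h\|\le2$ always. This proves (c). For $J=\emptyset$, the display gives $\rho_jx_j^\top h\ge0$ and $\|h\|\le|\rho_j|\|x_j\|/(\mu n)$, which proves (d). ∎

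### B.2 Weighted residuals

A *weight* is a variable $A$ with $q$-tails that is defined jointly with $(X,Y)$ and is conditionally independent of $Y$ given $X$. Its sample copies are $a_i$. Put
$$\epsilon_n=n^{-1/2}+r^{1/q}(n^{-1/2})^{1-1/q}.$$
Then $\epsilon_n\le2(r+n^{-1/2})$, and $\epsilon_n=o(r)$ whenever $\sqrt n\,r\to\infty$.

**Lemma B.2.** *Let $A$ be a weight. Let $\psi(x,y,t)$ be bounded by one in absolute value and 1-Lipschitz in $t$. Set $\Psi(w)=\mathbb E_0[A\psi(X,Y,w^\top X)]$. Then*
$$\mathbb E\Big|\frac1n\sum_ia_i\psi(x_i,y_i,x_i^\top w^i)-\Psi(\bar w)\Big|\le C\epsilon_n.$$

*Proof.* Let $M\ge1$. Replacing $A$ by $A\mathbf 1\{|A|\le M\}$ changes the left side by at most $CM^{1-q}$, so assume $|A|\le M$. Define
$$\xi_i=a_i\psi(x_i,y_i,x_i^\top w^i)-\Psi(w^i),\qquad \xi_{ij}=a_i\psi(x_i,y_i,x_i^\top w^{ij})-\Psi(w^{ij}).$$
Both have mean zero given all examples except the $i$-th, and $\xi_{ij}$ does not depend on example $j$. Hence $\mathbb E\xi_{ij}\xi_j=\mathbb E\xi_i\xi_{ji}=\mathbb E\xi_{ij}\xi_{ji}=0$ for $i\ne j$. It follows that
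$$\mathbb E\xi_i\xi_j=\mathbb E(\xi_i-\xi_{ij})(\xi_j-\xi_{ji})\le\mathbb E(\xi_i-\xi_{ij})^2\le M^2\,\mathbb E\big(x_i^\top(w^i-w^{ij})\big)^2\le CM^2d/n^2.$$
The last step uses Lemma B.1(c) and the independence of $x_i$ from $w^i-w^{ij}$.

Also $\mathbb E\xi_i^2\le\mathbb EA^2\le C$. By Cauchy–Schwarz, $\Psi$ is $C$-Lipschitz, so $\mathbb E|\Psi(w^i)-\Psi(\bar w)|\le C\sqrt d/n$. The total error is therefore at most
$$C\big(n^{-1/2}+M\sqrt d/n+M^{1-q}\big).$$
Take $M=(n/\sqrt d)^{1/q}$. Each of the last two terms then equals $(\kappa^{(q-1)/2})^{1/q}(n^{-1/2})^{1-1/q}$, and $\kappa^{(q-1)/2}\le r$. ∎

**Lemma B.3.** *For every weight $A$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\Big|\frac1n\sum_ia_i\rho_i+\mathbb E_0[A\sigma'(z)X]^\top\Delta\Big|\Big]\le C(\epsilon_n+r).$$
*If $A$ is sub-Gaussian with constant $C$, the bound improves to $C(\epsilon_n+\kappa)$.*

*Proof.* By Lemma B.1(d), on $\mathcal E$ the residual $\rho_i$ differs from $y_i-\sigma(x_i^\top w^i)$ by at most $\min(1,\Lambda(x_i))$. Apply Lemma B.2 with $\psi=y-\sigma(t)$, and expand $\Psi(\bar w)=\mathbb E_0[A(\sigma(z)-\sigma(z+\Delta^\top X))]$ using (5). The left side is at most
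$$C\epsilon_n+\mathbb E\big[|A|\min(1,\Lambda(X))\big]+\mathbb E\big[|A|\min((\Delta^\top X)^2,|\Delta^\top X|)\big].$$
For the middle term, use $\min(1,\Lambda)\le\min(\Lambda,\sqrt\Lambda)$ and Lemma A.1 with $s=\kappa$ and $B=\|X\|/\sqrt{\mu d}$. For the last term, condition on $\Delta$, use Lemma A.1(b) with $s=\|\Delta\|^2$, and then apply Jensen's inequality to $\Omega$. Both terms are at most $Cr$, or $C\kappa$ in the sub-Gaussian case. ∎

## C Proofs of main theorems

### C.1 Upper bound in Theorem 1

Fix $u\in\mathbb R^d$ with $\|u\|\le C$, and take $A=u^\top H^{-1}X$ in Lemma B.3. On $\mathcal G$ we have $\sum_ia_i\rho_i=0$, so
$$\mathbb E[\mathbf 1_{\mathcal G}|u^\top\Delta|]\le C(r+n^{-1/2}).\tag{6}$$
The vectors $u_s=\mathbb E[\mathbf 1\{f_\star>s\}\sigma'(z)X]$ are deterministic and have norm at most $C$. By Lemma A.2, on $\mathcal G$,
$$\mathrm{smCE}(\hat f)\le\int|u_s^\top\Delta|\,\nu(ds)+C\|\Delta\|^2.$$
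Take expectations, and use $\mathrm{smCE}\le1$ on $\mathcal G^c$. ∎

### C.2 Proof of Theorem 2

The key is a one-sided bound on the fitted residual that holds at every leverage. For $\Lambda\ge0$, define
$$\psi_\Lambda(y,t)=\frac y{1+\Lambda+e^t}-(1-y)\sigma(t).$$
Direct calculation gives
$$|\psi_\Lambda|\le1,\qquad -\tfrac14\le\partial_t\psi_\Lambda\le0,\qquad |\partial_t\psi_\Lambda+\sigma'(t)|\le\Lambda.\tag{7}$$

**Lemma C.1.**

*(a) On $\mathcal E$, we have $\rho_i\ge\psi_{\Lambda(x_i)}(y_i,x_i^\top w^i)$.*

*(b) If $t\ge3$ and $Y\sim\mathrm{Bernoulli}(\sigma(t))$, then for all $\delta\in\mathbb R$ and $\Lambda\ge0$,*
$$\frac12\sum_\pm\mathbb E\,\psi_\Lambda(Y,t\pm\delta)\ge\sigma'(t)\Big[\tfrac1{10}\min(1,\delta^2)-9\min(1,e^{-t}\Lambda)\Big].$$

*Proof.* (a) Put $t=x_i^\top w^i$, $h=x_i^\top(\bar w-w^i)$ and $\Lambda=\Lambda(x_i)$, and use Lemma B.1(d). If $y_i=0$, then $h\le0$ and so $\rho_i\ge-\sigma(t)$. If $y_i=1$, then $0\le h\le\Lambda\rho_i$, and
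$$\rho_i=\frac1{1+e^{t+h}}\ge\frac{e^{-h}}{1+e^t}\ge\frac{1-\Lambda\rho_i}{1+e^t}.$$
Rearranging gives the claim.

(b) Put $p=\sigma(-t)$, $l=1-p$ and $k=p(1+\Lambda)$. Note that $p\le e^{-t}\le1/8$. Since $t\ge0$, we have $\frac12\sum_\pm\sigma(t\pm\delta)\le\sigma(t)=l$. The left side is therefore at least $plJ=\sigma'(t)J$, where
$$J=\frac12\sum_\pm\frac1{k+le^{\pm\delta}}-1.$$
If $p\Lambda>1/8$, the claim follows from $J\ge-1$. Otherwise $k\le1/4$ and $k+l=1+p\Lambda\le9/8$. With $g=\cosh\delta-1\ge\delta^2/2$,
$$J=\frac{-(k+l)p\Lambda+l(1-2k)g}{(k+l)^2+2klg}\ge-p\Lambda+\frac{28g}{81+32g}\ge-p\Lambda+\tfrac1{10}\min(1,\delta^2).$$
In this case $p\Lambda\le\min(1,e^{-t}\Lambda)$, which finishes the proof. ∎

We now prove the theorem in five steps. Its hypotheses imply that $d\to\infty$, $\kappa+\epsilon_n=o(r)$ and $r=o(\sqrt\kappa)$. Write $\Delta=(\alpha,\theta,v)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Below, "w.h.p." means with probability tending to one.

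**Step 1: Assumption A holds uniformly in $b$ and $m$.** Let $u=(u_1,u_2,u')$ be a unit vector. Then
$$\mathbb E(u^\top X)^2\ge\mathbb E(u_1Z+u_2m(Z))^2+u_2^2+\|u'\|^2\ge\tfrac13,$$
because $u_1^2\le2\mathbb E(u_1Z+u_2m(Z))^2+2u_2^2$. Also,
$$|u^\top X|\le|Z|+|G_0|+1+\mathbb ET+T+T|G^\top u'|.$$
Each term has $q$-tails; for the last, $\mathbb P(T|G^\top u'|>t)\le t^{-q}\,\mathbb E|G^\top u'|^q$.

So we may take $L=L_0(q)$, and **$\mu$ depends only on $q$**. We work on $\mathcal G$, which holds w.h.p. and on which $\theta=\hat\theta$.

**Step 2: the signal coefficient barely moves.** By (1) and the symmetry of $G$, the matrix $H$ is diagonal. Lemma B.3 with the sub-Gaussian weight $Z$ gives $H_{11}\alpha=O_P(\kappa+\epsilon_n)$. Together with (6), this yields
$$\alpha=o_P(r),\qquad\theta=O_P(r).\tag{8}$$
Since $\mathbb E[U\mid Z]=m(Z)$ and $\mathbb E[SG\mid Z]=0$, Lemma A.2(a) now gives (3). It remains to bound $\theta$ from below.

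**Step 3: $\|v\|^2\ge c_0\kappa$ w.h.p., where $c_0\in(0,1)$ depends only on $q$.** Let $\zeta'$ be the last $d-2$ coordinates of $\zeta$, and put
$$u=\frac1n\sum_i(1-\chi_i)(y_i-\sigma(Z_i))G_i.$$
Given $(Z_i,T_i,y_i)_{i\le n}$, both $u$ and $\zeta'$ are centered spherical Gaussians. The first two coordinates of $\zeta$ are $O_P(n^{-1/2})$. Since $d\to\infty$, the law of large numbers gives, w.h.p.,
$$\|u\|^2\ge\tfrac14\mathbb E[\sigma'(Z)]\,\kappa,\qquad\|\zeta\|^2\le4\mathbb E[T^2]\,\kappa.$$

Now condition also on the $G_i$ with $\chi_i=0$. This fixes $u$, and the variables $G_i^\top u/\|u\|$ with $\chi_i=1$ are independent standard Gaussians. Hence $u^\top\zeta'=\|u\|^2+O_P(\|u\|/\sqrt n)$, which is at least $\|u\|^2/2$ w.h.p. Moreover, w.h.p.,
$$\frac1n\sum_iS_i^2(G_i^\top u)^2\le K\|u\|^2,\qquad K=9+2\mathbb ET^2.$$
For the terms with $\chi_i=0$, this uses that the Gaussian matrix with rows $G_i$ has operator norm at most $3\sqrt n$ w.h.p. For the other terms, it uses the law of large numbers.

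Convexity, optimality of $\hat w$, and $\sigma'\le1/4$ now give
$$-\|\zeta\|\|\Delta\|\le\hat R(\hat w)-\hat R(e_1)\le\hat R\big((1,0,2u/K)\big)-\hat R(e_1)\le-\frac{\|u\|^2}K+\frac{\|u\|^2}{2K}.$$
Thus $\|\Delta\|\ge\|u\|^2/(2K\|\zeta\|)\ge c\sqrt\kappa$, with $c$ depending only on $q$. By (8), $\alpha$ and $\theta$ are $o_P(\sqrt\kappa)$, and the claim follows.

**Step 4: the large points contribute order $r$.** Take the weight $A=\chi T\ge0$, and set
$$\Psi(w)=\mathbb E_0[A\,\psi_{\Lambda(X)}(Y,w^\top X)].$$
On $\{\chi=1\}$ we have $\|X\|^2\le T^2Q$, where
$$Q=(b+1)^2+(|G_0|+2+\mathbb ET)^2+\|G\|^2.$$
The variable $Q$ is independent of $(Z,T)$, and $\mathbb EQ\le Cb^2d$.

The reflection $G\mapsto-G$ preserves $\Lambda(X)$, so Lemma C.1(b) applies with $t=Z$ and $\delta=Tv^\top G$. For its first term, use $\mathbb P(|v^\top G|\ge\|v\|)\ge0.3$. For its second, apply Jensen's inequality to $\omega$. This gives
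$$\Psi(1,0,v)\ge\mathbb E[\chi\sigma'(Z)]\Big(0.03\,\omega(\|v\|^2)-9\,\omega(Cb^2e^{-b}\kappa)\Big).$$
By Step 3 and concavity, $\omega(\|v\|^2)\ge c_0\,\omega(\kappa)$ w.h.p. For large $b$, Lemma A.1(a) then bounds the bracket below by $(c-Cbe^{-b/2})r$, where $c$ and $C$ depend only on $q$. Choose $b_0(q)$ so that this coefficient is at least $c/2$ for all $b\ge b_0(q)$. Then
$$\Psi(1,0,v)\ge c_{q,b}\,r\quad\text{w.h.p.}\tag{9}$$

**Step 5: the coefficient of $U$ compensates.** Differentiate $\Psi$ along the segment from $(1,0,v)$ to $\bar w$. By (7),
$$\Big|\Psi(\bar w)-\Psi(1,0,v)+\mathbb E_0[A\sigma'(Z)(\alpha Z+\theta U)]\Big|\le(|\alpha|+|\theta|)\,\mathbb E_0[A(|Z|+|U|)W],$$
where
$$W=\min\big(1,\ \Lambda(X)+|\alpha Z+\theta U|+|Sv^\top G|\big).$$
We have $\mathbb E_0W\le C(\kappa+\|\Delta\|)=o_P(1)$. The variable $A(|Z|+|U|)$ is integrable, and its law does not depend on $n$ or $d$. So the last expectation is $o_P(1)$, and by (8) the right side is $o_P(r)$.

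Since $A\ge0$, Lemmas C.1(a) and B.2 give
$$\frac1n\sum_ia_i\rho_i\ge\Psi(1,0,v)-\mathbb E_0[A\sigma'(Z)(\alpha Z+\theta U)]-o_P(r).$$
The weight $U-A=G_0+m(Z)-\chi\,\mathbb ET$ is sub-Gaussian. By Lemma B.3 and the symmetry of $G$,
$$\frac1n\sum_i(U_i-a_i)\rho_i=-\mathbb E_0[(U-A)\sigma'(Z)(\alpha Z+\theta U)]+o_P(r).$$
Add the two displays, and use $\sum_iU_i\rho_i=0$ and $H_{12}=0$. We obtain
$$H_{22}\,\theta\ge\Psi(1,0,v)-o_P(r).$$
With (9) and $H_{22}\le C$, this proves the bound on $\hat\theta$.

Finally, if $m$ is not almost everywhere zero, some $\varphi\in\Phi$ has $\mathbb E[\varphi(\sigma(Z))\sigma'(Z)m(Z)]>0$, because Lipschitz functions determine finite signed measures. The last claim then follows from (3). ∎

### C.3 Proof of Corollary 3

Constants here may depend on $q,b,m$, and all inequalities hold w.h.p. Write $\tilde w=(1+\tilde\alpha,\tilde\theta,\tilde v)$. Since $m$ is bounded and nonconstant, the functions $1$, $Z$ and $m(Z)$ are linearly independent. Therefore
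$$(\beta,\tilde\alpha,\tilde\theta)\mapsto\sup_{\varphi\in\Phi}\mathbb E_0\big[\varphi(\sigma(Z))\sigma'(Z)(\beta+\tilde\alpha Z+\tilde\theta m(Z))\big]$$
is a norm on $\mathbb R^3$. Apply Lemma A.2(a). By consistency, this norm absorbs the terms quadratic in $(\beta,\tilde\alpha,\tilde\theta)$, so
$$\mathrm{smCE}(\tilde f)\ge c(|\tilde\alpha|+|\tilde\theta|)-C\|\tilde v\|^2.\tag{10}$$

For Platt scaling, consistency forces $a\to1$. Then $\tilde\theta=a\theta\ge cr$ and $\|\tilde v\|^2=o_P(r)$, which suffices.

For ridge regularization, the case $\lambda=0$ is Theorem 2. For $\lambda>0$, put $h=\hat w-\tilde w$, so that $\nabla\hat R(\hat w)-\nabla\hat R(\tilde w)=\lambda\tilde w$. Strong convexity on $\mathbb B$ gives $\|h\|\le C\lambda$. Take the first coordinate of this identity, and use Cauchy–Schwarz together with $(\sigma(s)-\sigma(t))^2\le(s-t)(\sigma(s)-\sigma(t))$:
$$(\lambda\tilde w_1)^2\le\Big(\frac1n\sum_iZ_i^2\Big)\,\lambda\,\tilde w^\top h\le2\lambda\,\tilde w^\top h.$$
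Since $\|\tilde w-e_1\|\to0$, it follows that $h_1\ge\lambda/8$. In particular $\lambda\to0$. Consequently,
$$|\tilde\alpha|\ge\lambda/8-o_P(r),\qquad|\tilde\theta|\ge cr-C\lambda,\qquad\|\tilde v\|^2\le C\lambda^2+o_P(r).$$
Adding a small multiple of the second inequality to the first gives $|\tilde\alpha|+|\tilde\theta|\ge c(\lambda+r)$. Now apply (10). ∎

### C.4 Proof of Theorem 4

**Lemma C.2.** *Let $X\sim N(0,I_d)$ and $1\le\|w_\star\|\le2$. Every $\eta$-informative $f=\sigma(w^\top x+\beta)$ satisfies*
$$\mathrm{smCE}(f)\ge c_\eta\Big(\|w-w_\star\|^2+\big|\|w\|-\|w_\star\|\big|\Big).$$

*Proof.* Write $(w^\top X,z)=(RV,\ aV+\sqrt\tau V')$ in distribution, with $V,V'$ independent standard Gaussians, $R=\|w\|$ and $a^2+\tau=\|w_\star\|^2$. The log-loss and smCE are continuous functions of $(a,\tau,R,\beta)$ that do not depend on $d$.

Let $\mathcal K$ be the set of $\eta$-informative parameters with $R,\tau\ge0$ and $1\le a^2+\tau\le4$. It is compact, because the loss is at least
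$$\mathbb E[\sigma(-|z|)\,|RV+\beta|]\ge c(R+|\beta|).$$
With $t=RV+\beta$, Gaussian integration by parts shows that the loss equals
$$\mathbb E\log(2\cosh(t/2))-\mathbb E[(Y-\tfrac12)t]\ \ge\ \log2-Ra\,\mathbb E\sigma'(z).$$
So $R>0$ and $a>0$ on $\mathcal K$.

Put $s=|R-a|+|\beta|+\tau$. We claim that $\mathrm{smCE}\ge c_\eta s$ on $\mathcal K$. Otherwise there is a convergent sequence in $\mathcal K$ with $s>0$ and $\mathrm{smCE}/s\to0$. Its limit is calibrated, so at the limit
$$\sigma(Rv+\beta)=\mathbb E\,\sigma(av+\sqrt\tau V')\quad\text{for all }v\in\mathbb R.$$
Setting $v=0$ gives $\beta=0$. As $v\to-\infty$, the two sides are asymptotic to $e^{Rv}$ and $e^{av+\tau/2}$. Hence $R=a$ and $\tau=0$ at the limit, and $s\to0$ along the sequence.

Pass to a subsequence on which $(R-a,\beta,\tau)/s\to(h_1,h_2,h_3)\ne0$, and let $a_0>0$ be the limit of $a$. By Taylor's theorem, $(f-\mathbb E[Y\mid V])/s$ converges in $L^1$ to
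$$(h_1V+h_2)\sigma'(a_0V)-\tfrac12h_3\sigma''(a_0V)=\sigma'(a_0V)\big(h_1V+h_2+\tfrac12h_3\tanh(a_0V/2)\big).$$
Since $\mathrm{smCE}/s\to0$, this function is orthogonal to $\varphi(\sigma(a_0V))$ for every $\varphi\in\Phi$, so it vanishes. That contradicts the linear independence of $v$, $1$ and $\tanh(a_0v/2)$, and proves the claim.

Finally, $\|w-w_\star\|^2=(R-a)^2+\tau\le Cs$ and $|R-\sqrt{a^2+\tau}|\le|R-a|+\tau\le s$. ∎

It remains to apply two standard testing bounds. The KL divergence between the $n$-sample laws with parameters $w$ and $w'$ is at most $n\,\mathbb E((w-w')^\top X)^2/8$.

*The term $\kappa$.* Let $\mathcal W$ be a maximal $(\sqrt\kappa/8)$-separated subset of the ball of radius $\sqrt\kappa/2$ around $\frac32e_1$. Comparing volumes gives $|\mathcal W|\ge4^d$. All pairwise KL divergences are at most $d/4$. By Fano's inequality, every test of these hypotheses has maximal error probability at least
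$$1-\frac{d/4+\log2}{d\log4}\ge\frac12.\tag{11}$$
So for some $w_\star\in\mathcal W$, the output has $\|w-w_\star\|\ge\sqrt\kappa/16$ with probability at least $1/2$.

*The term $n^{-1/2}$.* The laws for $e_1$ and $(1+n^{-1/2})e_1$ have KL divergence at most $1/8$, hence total variation distance at most $1/4$. Under one of them, $|\|w\|-\|w_\star\||\ge n^{-1/2}/2$ with probability at least $3/8$.

Use the bound for whichever of $\kappa$ and $n^{-1/2}$ is larger, and apply Lemma C.2. ∎

### C.5 Lower bound in Theorem 1

Enlarge $L_0(q)$ so that the class contains the Gaussian models of Theorem 4. Choose $\eta>0$ so that the true predictor is $2\eta$-informative in all of them. The excess log-loss of $\hat f$ is at most $\|\hat w-w_\star\|^2/8$. By Lemma B.1, $\hat f$ is therefore $\eta$-informative with probability at least $7/8$ when $n\ge Cd$. Theorem 4 then gives
$$\sup_P\mathbb E\,\mathrm{smCE}(\hat f)\ge c(\kappa+n^{-1/2}).\tag{12}$$
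This settles $q>3$.

For $q\le3$, fix $b=b_0(q)$ and a nonzero $m$ satisfying (1), such as $m=\cos$. Theorem 2 holds along every admissible sequence. Hence there is $K=K(q)$ such that $\mathbb P(\mathrm{smCE}(\hat f)\ge cr)\ge1/2$ whenever $\kappa\le1/K$ and $\sqrt n\,r\ge K$. Combine this with (12). If instead $\sqrt n\,r<K$, then (12) alone suffices. ∎

### C.6 Proof of Theorem 5

Condition on the first half of the sample. Put $v_\star=w_\star-\tilde w$, and let $D_0$ be $D$ with $P'$ replaced by $\mathbb E_0$. By (5), $D_0(v_\star)\le C\|v_\star\|^2$. For all $v$, we have $|D(v)-D_0(v)|\le B_0+B_1\|v\|$, where
$$B_0=\int\big|(P'-\mathbb E_0)[\mathbf 1\{\tilde f>s\}(\tilde f-y)]\big|\,\nu(ds),$$
$$B_1=\int\big\|(P'-\mathbb E_0)[\mathbf 1\{\tilde f>s\}\sigma'(\tilde w^\top x)x]\big\|\,\nu(ds).$$
Computing variances gives $\mathbb EB_0\le Cn^{-1/2}$ and $\mathbb EB_1^2\le C\kappa$.

Let $\mathcal H$ be the event that $\mathcal G$ holds for the first half and $\mathcal E$ holds for the second. Then $\mathbb P(\mathcal H^c)\le C\kappa$, and on $\mathcal H$ we have $P'(v^\top x)^2\ge\mu\|v\|^2$ for all $v$. Comparing $\hat v$ with $v_\star$ in (4) gives, on $\mathcal H$,
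$$D_0(\hat v)+\Gamma\mu\|\hat v\|^2\le D_0(v_\star)+2B_0+B_1(\|\hat v\|+\|v_\star\|)+\Gamma P'(v_\star^\top x)^2.$$
Absorb $B_1\|\hat v\|\le\mu\|\hat v\|^2/2+B_1^2/(2\mu)$ and take expectations. The vector $v_\star$ is independent of the second half, and Lemma B.1(b) controls it on the event $\mathcal G$ for the first half. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal H}\big(D_0(\hat v)+\Gamma\|\hat v\|^2\big)\big]\le C(n^{-1/2}+\Gamma\kappa)\le C\Gamma\kappa,\tag{13}$$
where $\Gamma\kappa=\kappa+n^{-1/2}$. As $w^\sharp-w_\star=\hat v-v_\star$, this proves the estimation bound.

For $\varphi\in\Phi$, inequality (5) and Lemma A.2(b) give
$$\mathrm{Cal}_\varphi(f^\sharp)\le\mathbb E_0[\varphi(\tilde f)(f^\sharp-f_\star)]+\mathbb E_0\big[|f^\sharp-\tilde f|\,|f^\sharp-f_\star|\big]\le D_0(\hat v)+C(\|\hat v\|^2+\|v_\star\|^2).$$
Take the supremum over $\varphi$, apply (13) on $\mathcal H$, and use $\mathrm{smCE}\le1$ elsewhere. ∎

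### C.7 Proof of Proposition 6

Write $f_w=\sigma(w^\top x)$, and take $\mathcal W$ from Appendix C.4. For Gaussian inputs and $w,w'\in\mathcal W$, the event
$$|(w-w')^\top X|\ge\|w-w'\|,\qquad|w^\top X|\le10,\qquad|w'^\top X|\le10$$
has probability at least $0.2$. So distinct members satisfy $\mathbb E|f_w-f_{w'}|\ge8c_2\sqrt\kappa$ for an absolute constant $c_2>0$.

Draw $N$ standard Gaussian points, and let the input be uniform on them. By the uniform law of large numbers on the sphere, we can choose $N\ge2d/(c_2\sqrt\kappa)$ and a realization with these properties:

- $\frac12I\preceq\mathbb EXX^\top\preceq2I$, and every unit marginal has $q$-th absolute moment at most twice the Gaussian one. Thus Assumption A holds, after enlarging $L_0(q)$.
- Distinct members of $\mathcal W$ satisfy $\mathbb E|f_w-f_{w'}|\ge4c_2\sqrt\kappa$.
- For every forest with $d$ edges on the $N$ points, the $d$ edge differences are linearly independent. This holds almost surely.

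The pairwise KL divergences are still at most $d/4$. By (11), some $w_\star\in\mathcal W$ has $\mathbb E_0|f-f_\star|\ge2c_2\sqrt\kappa$ with probability at least $1/2$.

Choose a spanning tree within each level set of $f$. All edge differences are orthogonal to $w\ne0$, so there are fewer than $d$ edges in total. Hence fewer than $2d$ points share their predicted value with another point. At every other point, $\mathbb E_0[Y\mid f]=f_\star$. Therefore, with probability at least $1/2$,
$$\mathrm{CE}(f)\ge\mathbb E_0|f-f_\star|-2d/N\ge c_2\sqrt\kappa.\qquad∎$$
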